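# A Short Proof of the $SC^1$ Property of the Fischer-Burmeister Expected Residual Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ling, Qi, Zhou and Caccetta proved that the Fischer-Burmeister expected residual function of a stochastic complementarity problem is $SC^1$ at a given point under two hypotheses. Near the point, the random map, its Jacobian and a Lipschitz constant of the Jacobian have square-integrable bounds. At the point, the Jacobian is almost surely semismooth. We give a short, self-contained proof of their theorem under the same hypotheses. Semismoothness is expressed as the convergence of difference quotients along rays, so it passes through the expectation by dominated convergence. The Fischer-Burmeister function enters only through its homogeneity and its smoothness away from the origin.

**Keywords:** Stochastic complementarity problems; Fischer-Burmeister function; Semismoothness; Difference quotients; $SC^1$ property

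## 1 Introduction

Fix a probability space $(\Omega,\mathcal F,\rho)$ and a map $F:\Re^n\times\Omega\to\Re^n$ such that each $F(\cdot,\omega)$ is continuously differentiable. The associated stochastic complementarity problem consists of the conditions

$$x\ge0,\quad F(x,\omega)\ge0,\quad x^TF(x,\omega)=0. \tag{1}$$

Usually no single $x$ satisfies (1) for almost all $\omega$. Chen and Fukushima [1] therefore proposed to minimize a mean squared residual over $\Re^n_+$. With the Fischer-Burmeister function [6]

$$\phi_{\rm FB}(a,b)=\sqrt{a^2+b^2}-a-b,$$

the objective is

$$G_{\rm FB}(x):=E\{\Psi_\omega(x)\},\qquad \Psi_\omega(x):=\sum_{i=1}^n\phi_{\rm FB}(F_i(x,\omega),x_i)^2. \tag{2}$$

As in [9], it is a standing assumption that this expectation exists and is finite for every $x$.

A function is $SC^1$ *at* $\bar x$ if it is continuously differentiable near $\bar x$ and its gradient is semismooth at $\bar x$. This property replaces twice continuous differentiability in the convergence theory of Newton-type methods [4, 13]. For deterministic problems, the $SC^1$ property of the Fischer-Burmeister merit function was studied by Facchinei and Soares [5]. Ling, Qi, Zhou and Caccetta [9] established it for $G_{\rm FB}$ under assumptions (A1) and (A2) below, when almost surely every $F_i(\cdot,\omega)$ is $SC^1$ at $\bar x$. They split the gradient into three integrals and treat one of them in detail, using explicit Lipschitz estimates and formulas for directional derivatives. They then invoke a semismoothness result from [5], the composition rule for semismooth functions, and a theorem of Qi, Shapiro and Ling [14] on integral functions.

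Our purpose is to prove the same theorem (Theorem 1) without these computations and without these three results. We test semismoothness on difference quotients (Proposition 1). Unlike generalized Jacobians, such quotients are single-valued, commute with the expectation and obey an exact product rule. Beyond calculus and dominated convergence, the only result we quote is Clarke's mean value theorem.

Several of the underlying ideas have earlier sources. Preservation of semismoothness under integration is due to Qi, Shapiro and Ling [14], and Norkin [11] obtained a parallel result for generalized differentiable functions. Proposition 1 is close to the characterization of scalar semismooth functions by Dini derivatives due to Correa and Jofré [3] (see also the proof of Proposition 7(d) in [8]), and may be viewed as an integrated form of it. The reduction to points of differentiability in its proof is in the spirit of Sun and Sun [16]. Divided differences of semismooth functions also occur in the analysis of secant methods [12], and homogeneity is a familiar source of semismoothness. The contribution here is the short route to Theorem 1.

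We turn to the definitions. Let $H$ be an $\Re^\ell$-valued map that is Lipschitz on an open ball around $\bar x\in\Re^n$. For $y$ in this ball, the generalized Jacobian $\partial H(y)$ is the convex hull of all limits of Jacobians $H'(y_j)$, where $y_j\to y$ through points of differentiability. Clarke's mean value theorem [2, Proposition 2.6.5] states that, for $y,z$ in the ball,

$$H(y)-H(z)\in\operatorname{conv}\{Q(y-z):\ Q\in\partial H(\xi),\ \xi\in[z,y]\}. \tag{3}$$

Following [10, 15], $H$ is *semismooth at* $\bar x$ if, for every $h\in\Re^n$, the vectors $Qk$ with $Q\in\partial H(\bar x+tk)$ have a limit as $t\downarrow0$ and $k\to h$.

For any vector- or matrix-valued map $H$ defined near $\bar x$, put

$$\Delta H=\Delta H(s,t,k):=\frac{H(\bar x+tk)-H(\bar x+sk)}{t-s},\qquad 0<s<t.$$

We write $\lim_h$ for the limit as $t\downarrow0$ and $k\to h$, with $s\in(0,t)$ arbitrary.

**Proposition 1** *A map $H$ that is Lipschitz near $\bar x$ is semismooth at $\bar x$ if and only if $\lim_h\Delta H$ exists for every $h\in\Re^n$.*

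**Proof.** Fix $h$. It suffices to show that, for every closed ball $B\subset\Re^\ell$ and every small $\varepsilon>0$, the following statements are equivalent:

(a) $Qk\in B$ whenever $0<t<\varepsilon$, $\|k-h\|<\varepsilon$ and $Q\in\partial H(\bar x+tk)$;

(b) $\Delta H(s,t,k)\in B$ whenever $0<s<t<\varepsilon$ and $\|k-h\|<\varepsilon$.

By (3), (a) implies (b). Conversely, assume (b) and take $t,k$ as in (a). Since $B$ is convex, we need only consider $Q=\lim H'(y_j)$ with $y_j\to\bar x+tk$. Write $y_j=\bar x+tk_j$, so that $k_j\to k$. For large $j$, letting $s\uparrow t$ in $\Delta H(s,t,k_j)\in B$ gives $H'(y_j)k_j\in B$. Hence $Qk\in B$. ∎

## 2 Proof of the $SC^1$ Property of $G_{\rm FB}$

The two assumptions of [9] at a point $\bar x\in\Re^n$ are as follows.

**(A1)** For some integrable $g$ and all $x$ in a neighborhood of $\bar x$,

$$\sum_{i=1}^n\left\{|F_i(x,\omega)|^2+\|\nabla_xF_i(x,\omega)\|^2\right\}\le g(\omega)\quad\text{for a.e. }\omega.$$

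**(A2)** For some square-integrable $\beta$, all $i$, and all $x,y$ in a neighborhood of $\bar x$,

$$\|\nabla_xF_i(x,\omega)-\nabla_xF_i(y,\omega)\|\le\beta(\omega)\|x-y\|\quad\text{for a.e. }\omega.$$

**Remark 1.** Both inequalities extend by continuity from a countable dense set of points. The exceptional null sets can therefore be chosen independently of $x$ and $y$, and we discard them. Vector norms are Euclidean and matrix norms are the induced ones.

**Theorem 1** (Ling, Qi, Zhou and Caccetta [9]) *Under (A1), $G_{\rm FB}$ is continuously differentiable near $\bar x$. If moreover (A2) holds and, for a.e. $\omega$, each $F_i(\cdot,\omega)$ is $SC^1$ at $\bar x$, then $G_{\rm FB}$ is $SC^1$ at $\bar x$.*

**Proof.** The function $\psi:=\phi_{\rm FB}^2$ is $C^2$ away from the origin and satisfies $\psi(\lambda z)=\lambda^2\psi(z)$ for $\lambda>0$. Hence $p:=\nabla\psi$ exists everywhere, $p(0)=0$, and

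$$p(\lambda z)=\lambda p(z),\qquad p'(\lambda z)=p'(z)\qquad(z\ne0,\ \lambda>0). \tag{4}$$

So $p$ is continuous, and $\|p'\|$ is bounded by its maximum $L$ on the unit circle. It follows that

$$\|p(z)-p(\tilde z)\|\le L\|z-\tilde z\|,\qquad\|p(z)\|\le L\|z\|. \tag{5}$$

The first inequality is immediate when the segment $[z,\tilde z]$ misses the origin, and it extends to all pairs by continuity. The second is the case $\tilde z=0$.

*Continuous differentiability.* Let $N$ be an open ball around $\bar x$ on which (A1) holds. For given $i$ and $\omega$, set

$$u(x):=(F_i(x,\omega),x_i),\qquad A(x):=u'(x)^T=[\nabla_xF_i(x,\omega),\ e_i],$$

where $e_i$ is the $i$-th unit vector. The $i$-th term of $\Psi_\omega$ is $\psi\circ u$, and its gradient is the continuous map

$$H(x):=A(x)\,p(u(x)).$$

On $N$, both $\|u\|$ and $\|A\|$ are bounded by the square-integrable function

$$c(\omega):=\Big(g(\omega)+1+\sup_{x\in N}\|x\|^2\Big)^{1/2}.$$

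Thus $\|\nabla\Psi_\omega\|\le nLc(\omega)^2$ on $N$ by (5). Also, $\nabla\Psi_\omega(x)$ is measurable in $\omega$, since its components are limits of difference quotients of $\Psi_\omega$. By dominated convergence, $G_{\rm FB}$ is continuously differentiable on $N$, with

$$\nabla G_{\rm FB}(x)=E\{\nabla\Psi_\omega(x)\}. \tag{6}$$

*Removing the expectation.* Now assume the remaining hypotheses, and shrink $N$ so that (A2) holds on it. For $x,y\in N$,

$$H(x)-H(y)=[A(x)-A(y)]\,p(u(x))+A(y)\,[p(u(x))-p(u(y))]. \tag{7}$$

On $N$, the map $A$ is $\beta$-Lipschitz and $u$ is $c$-Lipschitz. By (5) and (7), $\nabla\Psi_\omega$ is Lipschitz on $N$ with constant $K:=nL(\beta c+c^2)$, which is integrable by the Cauchy-Schwarz inequality. So (6) shows that $\nabla G_{\rm FB}$ is Lipschitz on $N$ and that, whenever $\bar x+tk\in N$,

$$\Delta(\nabla G_{\rm FB})=E\{\Delta(\nabla\Psi_\omega)\},\qquad\|\Delta(\nabla\Psi_\omega)\|\le K(\omega)\|k\|.$$

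Fix $h\in\Re^n$. Suppose that $\lim_h\Delta H$ exists for every $i$ and a.e. $\omega$. Then dominated convergence, applied along an arbitrary sequence $(s_j,t_j,k_j)$ with $0<s_j<t_j\to0$ and $k_j\to h$, gives

$$\lim\nolimits_h\Delta(\nabla G_{\rm FB})=E\{\lim\nolimits_h\Delta(\nabla\Psi_\omega)\}.$$

By Proposition 1, it therefore remains only to prove that $\lim_h\Delta H$ exists.

*The limit for fixed $i$ and $\omega$.* Take $\omega$ such that $\nabla_xF_i(\cdot,\omega)$ is semismooth at $\bar x$. By (7),

$$\Delta H=(\Delta A)\,p(u(\bar x+tk))+A(\bar x+sk)\,\Delta(p\circ u).$$

Here $\Delta A$ converges by Proposition 1, and the two factors without $\Delta$ converge by continuity. To treat $\Delta(p\circ u)$, put $v:=u'(\bar x)h$.

If $v=0$, then by (5) and the continuity of $u'$,

$$\|\Delta(p\circ u)\|\le L\|\Delta u\|=L\left\|\frac1{t-s}\int_s^tu'(\bar x+rk)k\,dr\right\|\longrightarrow0.$$

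If $v\ne0$, let $r\downarrow0$ and $k\to h$. When $u(\bar x)\ne0$, we have $u(\bar x+rk)\to z_0:=u(\bar x)$. When $u(\bar x)=0$, we have $u(\bar x+rk)/r\to z_0:=v$. In both cases $z_0\neq0$, so $u(\bar x+rk)\ne0$ for all small $r>0$ and all $k$ near $h$, and $p'(u(\bar x+rk))\to p'(z_0)$ by (4). Therefore

$$\Delta(p\circ u)=\frac1{t-s}\int_s^tp'(u(\bar x+rk))\,u'(\bar x+rk)k\,dr\longrightarrow p'(z_0)v.$$

Thus $\lim_h\Delta H$ exists, and the theorem follows. ∎

Applying Theorem 1 at each point recovers the global statement of [9].

**Theorem 2** *If (A1) and (A2) hold at every point of $\Re^n$ and, for a.e. $\omega$, each $F_i(\cdot,\omega)$ is $SC^1$ on $\Re^n$, then $G_{\rm FB}$ is $SC^1$ on $\Re^n$.*

For $F(x,\omega)=M(\omega)x+q(\omega)$, assumption (A2) holds with $\beta=0$. On the ball $\|x\|\le R$, the sum in (A1) is at most $(2R^2+n)\|M(\omega)^TM(\omega)\|+2\|q(\omega)\|^2$. This gives the result of [9] for linear problems.

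**Corollary 1** *If $F(x,\omega)=M(\omega)x+q(\omega)$ with $E\|M(\omega)^TM(\omega)\|<\infty$ and $E\|q(\omega)\|^2<\infty$, then $G_{\rm FB}$ is $SC^1$ on $\Re^n$.*

**Remark 2.** The formula for $\phi_{\rm FB}$ was used only in the first sentence of the proof of Theorem 1. The three results above therefore remain true when $\phi_{\rm FB}$ is replaced by any function that is positively homogeneous of degree one and $C^2$ away from the origin, provided the corresponding expectation (2) exists and is finite. Examples are the functions $\sqrt{(a-b)^2+\lambda ab}-a-b$, $0<\lambda<4$, of Kanzow and Kleinmichel [7], and $(|a|^\theta+|b|^\theta)^{1/\theta}-a-b$ for $2\le\theta<\infty$. The min function and the penalized Fischer-Burmeister function, which are discussed in a closing remark of [9], lie outside this class and are not treated here.
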